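\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\tL}{\tilde\Lambda}
\newcommand{\tM}{\tilde M}

\title{\textsc{How Many Get Their First Choice?\\ Reported Ranks with a Fixed Number of Interviews}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doctors in the residency match rank only the programs that interviewed them. Echenique, Gonz\'alez, Wilson, and Yariv show that this makes reported ranks look better than true ranks in large markets. We determine the limiting distribution of reported ranks in their model, for equally many doctors and hospitals and fixed interview capacities. The limit is the same for all stable outcomes and does not depend on the weight of common values. With Gaussian utilities it is geometric: five interviews per agent give 43.4\% of doctors their first-listed program and leave 5.8\% unmatched. When utility components have continuous positive densities on $[0,1]$, a second law arises, which does not depend on those densities.
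\end{abstract}

\noindent\textbf{Key words:} NRMP, Interviews, Reported ranks, Random matching markets

\noindent\textbf{JEL:} C78, D47, J44

\section{Introduction}

Close to half of the US medical graduates in the National Resident Matching Program (NRMP) are placed at the program they listed first. Echenique, Gonz\'alez, Wilson, and Yariv (2022), henceforth EGWY, trace this pattern to interviews.\footnote{Statement numbers and figures refer to their December 2020 version, arXiv:2002.05323.} In their model, utilities mix a common and an idiosyncratic component. Each doctor can attend $k$ interviews and each hospital can hold $k'$. Interviews are allocated by a stable many-to-many matching, and the clearinghouse then runs deferred acceptance (DA) on lists of interview partners.

The main theorem of EGWY, their Proposition 2, is a comparison. In a large market, the reported rank of most doctors' matches is better than the true rank of the match they would get from DA on complete lists. The proof uses one fact about reported ranks: a list has at most $k$ entries. The theorem therefore does not say how many doctors get their first-listed program, or how many are matched at all. For these quantities EGWY turn to simulations.

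We replace the comparison with an exact limit. For fixed $k$ and $k'$, the share of doctors matched at each reported rank converges as a balanced market grows. The convergence is uniform over all stable interview schedules and all stable matchings that can follow them. We treat both specifications of EGWY: the bounded one of their theorem, with continuous positive densities, and the Gaussian one of their simulations. Within each, the limit depends only on $(k,k')$, and a positive share of doctors get their first-listed program. The share who get their true first choice tends to zero.

The Gaussian limit has a closed form. When $k=k'$, the share matched at reported rank $r\le k$ is $p(1-p)^{r-1}$, where $p>0$ solves
\[
kp^2=1-(1-p)^k .
\]
The bounded limit is given by a system of integral equations. The two laws differ sharply. If $k=k'$ is sent to infinity after the market size, typical reported ranks are of order $\sqrt k$ in the Gaussian case and concentrate at $k/8$ in the bounded case.

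Earlier work on these markets gives bounds. Lee (2016) shows that stable matchings are nearly assortative when utilities are bounded. Agarwal and Cole (2023) bound utility losses by $O((\log n/n)^{1/3})$ away from the bottom of the market, and extend their analysis to many-to-many matchings. The first step of our bounded case is a version of their result and uses their idea of counting surplus agents. Allman and Ashlagi (2023) study the same interview mechanism, and Cole and Jangir (2025) a decentralized one. Both add fresh utility shocks at the interview and give bounds on match rates and utilities. In EGWY there are no such shocks. The same draws decide who is interviewed and how interviews are ranked, and this dependence is the main difficulty.

Several ingredients of our limits are familiar. Arnosti (2022) builds a continuum model on the assumption of Poisson demand, and we borrow the kind of accounting argument that makes its solution unique. The geometric law is what a recursion on trees, such as that of Allman, Ashlagi, Saberi, and Yu (2025), suggests for a random graph with independent uniform rankings. Kanoria, Min, and Qian (2021) find ranks of order $\sqrt k$ for random lists of length $k$. Our contribution is to derive the limiting behavior from the two-stage finite market, where the lists are endogenous. The tool is a first-moment count in the tradition of Knuth (1976) and Pittel (1989), applied to both stages at once.\footnote{Ashlagi, Braverman, and Zhao (2023) use a union bound to describe all stable one-to-one matchings under logit preferences. See also Menzel (2015).}

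\section{Setting Up the Question}

There are $n$ doctors and $n$ hospitals, and every partner is acceptable. Utilities are
\[
u_d(h)=\lambda^Dc_h+(1-\lambda^D)\eta_{d,h},\qquad
u_h(d)=\lambda^Hc_d+(1-\lambda^H)\eta_{h,d},
\]
with fixed weights $\lambda^D,\lambda^H\in(0,1)$. All components are independent. The common values $c$ have one distribution and the idiosyncratic values $\eta$ have a possibly different one. In a \emph{Gaussian market} both are standard normal. In a \emph{bounded market} both are supported on $[0,1]$, with densities that are continuous and strictly positive on that closed interval. We write w.h.p.\ for ``with probability tending to one as $n\to\infty$.''

True ranks are large in such markets, however the matching is chosen.

\begin{proposition}\label{p:true}
Suppose the components have absolutely continuous distributions with support $[0,1]$. For each $\theta>0$ there is $\kappa>0$ such that, w.h.p., no matching gives more than $\theta n$ doctors one of their true top $\kappa n$ hospitals. In a Gaussian market the same holds with $n^\kappa$ in place of $\kappa n$.
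\end{proposition}

This elementary fact already gives the comparison of EGWY whenever $k=o(n)$.\footnote{They state it for $\limsup k/n<1$. Their proof picks $c^\star$ with $\limsup k/n<P(c_h+\eta_{d,h}>c^\star+1)<\theta/4$, which is possible for every $\theta$ only if $k=o(n)$.} That comparison thus reflects only the shortness of the lists. To confront the model with NRMP figures, one needs to know where in the list the match falls.

\section{Theory}

\subsection{Basic Definitions}

Fix integers $k,k'\ge1$. An \emph{interview schedule} is a set $G$ of doctor--hospital pairs in which each doctor appears at most $k$ times and each hospital at most $k'$ times. It is \emph{stable} if there is no pair outside $G$ each of whose members has an empty slot or prefers the other to a current partner. Stable schedules exist, by deferred acceptance.

Agents list their interview partners in order of true utility. An \emph{outcome} is a pair $(G,\mu)$, where $G$ is a stable schedule and $\mu\subseteq G$ is a one-to-one matching that no pair in $G$ blocks. The procedure of EGWY selects the outcome that is doctor-optimal at each stage.

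Let $R_r(G,\mu)$ be the fraction of the $n$ doctors who are matched to the $r$th hospital on their list. We say that \emph{reported ranks converge to} $(\pi_1,\dots,\pi_k)$ if
\[
\max_{(G,\mu)}\ \max_{r\le k}\ |R_r(G,\mu)-\pi_r|\longrightarrow0\quad\text{in probability},
\]
where the first maximum is over all outcomes. The unmatched share then tends to $1-\sum_r\pi_r$. Put $s=\min\{1,k'/k\}$.

\subsection{Reported Ranks in Large Markets}

\subsubsection*{Gaussian Markets}

\begin{proposition}\label{p:gauss}
The equations
\begin{equation}\label{e:pq}
kpq=1-(1-p)^k,\qquad k'pq=1-(1-q)^{k'}
\end{equation}
have a unique solution in $(0,1]^2$. In every Gaussian market with fixed capacities $(k,k')$, reported ranks converge to $\pi_r=s\,p(1-p)^{r-1}$.
\end{proposition}

All propositions are proved in the Appendix. For intuition, call an agent \emph{free} at an interview if the agent is not matched to someone better. By stability, an interview becomes a match exactly when both participants are free. Interviews are drawn from far in the Gaussian tail, which is nearly memoryless. As a result, the position of an interview on a doctor's list says almost nothing about the hospital's side of it. A doctor going down her list finds each hospital free with the same probability $p$, and a hospital finds each doctor free with probability $q$. Equations \eqref{e:pq} count matches in two ways.

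\subsubsection*{Bounded Markets}

With bounded utilities this independence fails. A hospital that is high on a doctor's list tends to have a high common value relative to hers, and so tends to rank her low. The limit has to keep track of utility levels. Write $x_+=\max\{x,0\}$ and define
\[
W_k(\Lambda,M)=e^{-\Lambda}\sum_{\ell=0}^{k-1}\frac{(\Lambda-M)^\ell}{\ell!},\qquad
\psi_k(\Lambda)=W_k(\Lambda,0),\qquad
\K[\phi](a)=\frac12\int_{\mathbb R}(a+b)_+^2\,\phi(b)\,db .
\]
Consider the following equations for nonnegative functions on $\mathbb R$:
\begin{align}
\Lambda_D&=k\,\K[\psi_{k'}(\Lambda_H)], & \Lambda_H&=k'\,\K[\psi_k(\Lambda_D)],\label{e:L}\\
M_D&=k\,\K[W_{k'}(\Lambda_H,M_H)], & M_H&=k'\,\K[W_k(\Lambda_D,M_D)].\label{e:M}
\end{align}

\begin{proposition}\label{p:bdd}
System \eqref{e:L} has a finite solution, unique up to the shifts $(\Lambda_D(\cdot-g),\Lambda_H(\cdot+g))$, $g\in\mathbb R$. Given it, \eqref{e:M} has a unique solution with $0\le M_D\le\Lambda_D$ and $0\le M_H\le\Lambda_H$. In every bounded market with fixed capacities $(k,k')$, reported ranks converge to
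\begin{equation}\label{e:pi}
\pi_r=s\int_{\mathbb R}e^{-\Lambda_D}\,\frac{(\Lambda_D-M_D)^{r-1}}{(r-1)!}\,dM_D .
\end{equation}
These shares depend only on $(k,k')$, and $\pi_1>0$.
\end{proposition}

The argument $a$ is a doctor's utility shortfall from her assortative benchmark, on the scale $n^{-1/3}$. As $a$ increases, hospitals willing to interview her appear as a Poisson process with cumulative intensity $\Lambda_D$. Those that are also free have cumulative intensity $M_D$. She interviews with the first $k$ hospitals and matches with the first free one among them. Weights and densities affect only the unit in which $a$ is measured, so they drop out of the ranks.

Because both limits hold for all outcomes, they imply the small cores that Roth and Peranson (1999) found in NRMP lists.

\begin{corollary}\label{c:core}
In a Gaussian or bounded market with fixed capacities, w.h.p.\ the following holds for every stable schedule $G$: all but $o(n)$ doctors have the same assignment in all outcomes $(G,\mu)$.
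\end{corollary}

\begin{proof}
Give unmatched doctors rank $k+1$. A doctor's rank in any stable matching on $G$ lies between her ranks in the doctor-optimal and hospital-optimal ones. The sums of ranks in those two matchings differ by $o(n)$.
\end{proof}

\subsubsection*{Many Interviews}

\begin{proposition}\label{p:large}
Let $k=k'\to\infty$ in the limits of Propositions \ref{p:gauss} and \ref{p:bdd}. For Gaussian markets, $\pi_1\sim k^{-1/2}$ and $\sum_{r\le t\sqrt k}\pi_r\to1-e^{-t}$ for each $t>0$. For bounded markets, $\sum_{|r-k/8|\le\ep k}\pi_r\to1$ for each $\ep>0$. In both cases the unmatched share tends to zero.
\end{proposition}

\section{Comparison with Simulations}

EGWY simulate Gaussian markets with $k=k'=5$ and $\lambda^D=\lambda^H=\lambda$. For these capacities \eqref{e:pq} gives $p=q=0.4340\ldots$ Table \ref{t} sets our limits beside their results for $n=1{,}700$. No parameter is fitted.

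\begin{table}[h]
\centering
\caption{Limits, and the simulated and NRMP figures in Table 1 of EGWY (percent)}\label{t}
\begin{tabular}{lccccc}
\toprule
& Limit & $\lambda=1/4$ & $\lambda=1/2$ & $\lambda=3/4$ & NRMP\\
\midrule
Unmatched & 5.8 & 6.0 & 5.8 & 5.5 & 5.4\\
Matched to first-listed & 43.4 & 43.0 & 41.5 & 40.6 & 48.1\\
Matched within top three & 81.9 & 81.7 & 81.3 & 81.2 & 73.2\\
Unique stable assignment & 100 & 99.9 & 99.9 & 99.9 & 99.9\\
\bottomrule
\end{tabular}
\end{table}

The simulated figures barely move with $\lambda$, and Proposition \ref{p:gauss} shows that the remaining dependence vanishes in large markets. The dependence on capacity does not vanish. The limiting first-listed share is $2/3$ with two interviews per agent and about $31\%$ with ten.

\section{Conclusion}

In large Gaussian or bounded markets with fixed interview capacities, the distribution of reported ranks is determined by the capacities and by which of the two specifications holds. It is the same whether doctors nearly agree or largely disagree about hospitals, so in the limit it carries no information about the extent of their agreement. We have not obtained rates of convergence, or limits for capacities that grow with the market.

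\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agarwal, I. and R. Cole (2023), ``Stable matching: Choosing which proposals to make.'' arXiv:2204.04162.

Aldous, D. and R. Lyons (2007), ``Processes on unimodular random networks.'' \emph{Electronic Journal of Probability}, 12, 1454--1508.

Allman, M. and I. Ashlagi (2023), ``Interviewing matching in random markets.'' arXiv:2305.11350.

Allman, M., I. Ashlagi, A. Saberi, and S. H. Yu (2025), ``From signaling to interviews in random matching markets.'' arXiv:2501.14159.

Arnosti, N. (2022), ``A continuum model of stable matching with finite capacities.'' arXiv:2205.12881.

Ashlagi, I., M. Braverman, and G. Zhao (2023), ``Welfare distribution in two-sided random matching markets.'' arXiv:2302.08599.

Cole, R. and P. Jangir (2025), ``Distributed interview selection for stable matching in large random markets.'' arXiv:2506.19345.

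Echenique, F., R. Gonz\'alez, A. J. Wilson, and L. Yariv (2022), ``Top of the batch: Interviews and the match.'' \emph{American Economic Review: Insights}, 4, 223--238.

Kanoria, Y., S. Min, and P. Qian (2021), ``In which matching markets does the short side enjoy an advantage?'' \emph{Proceedings of SODA}.

Knuth, D. E. (1976), \emph{Mariages Stables}. Presses de l'Universit\'e de Montr\'eal.

Lee, S. (2016), ``Incentive compatibility of large centralized matching markets.'' \emph{Review of Economic Studies}, 84, 444--463.

Menzel, K. (2015), ``Large matching markets as two-sided demand systems.'' \emph{Econometrica}, 83, 897--941.

Pittel, B. (1989), ``The average number of stable matchings.'' \emph{SIAM Journal on Discrete Mathematics}, 2, 530--549.

Roth, A. E. and E. Peranson (1999), ``The redesign of the matching market for American physicians: Some engineering aspects of economic design.'' \emph{American Economic Review}, 89, 748--780.

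Roth, A. E. and M. Sotomayor (1990), \emph{Two-Sided Matching}. Cambridge University Press.
\par}

\appendix

\section{Proof of Proposition \ref{p:true}}

Throughout the Appendix we divide utilities by $1-\lambda^D$ or $1-\lambda^H$ and rescale the common values. Thus $u_d(h)=c_h+\eta_{d,h}$ and $u_h(d)=c_d+\eta_{h,d}$. The density of $\eta$ is $f$. We ignore ties, which have probability zero.

Take $\theta<1$ and choose $B$ with $P(c_h>B)=\theta/2$. W.h.p.\ at most $2\theta n/3$ hospitals have $c_h>B$. With support $[0,1]$, any other hospital gives utility at most $B+1$. A doctor's $n$ utilities are i.i.d., and each exceeds $B+1$ with some probability $2\kappa>0$. By a Chernoff bound, w.h.p.\ every doctor has at least $\kappa n$ hospitals above $B+1$.

In a Gaussian market, w.h.p.\ all but $o(n)$ doctors have $\max_h\eta_{d,h}\le\sqrt{2\log n}$. Each utility exceeds $B+\sqrt{2\log n}$ with probability $n^{-1/V+o(1)}$, where $V=1+\operatorname{Var}c_h$. The same argument applies with any $\kappa<1-1/V$. \qed

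\section{A Counting Lemma}

From now on we condition on the common values, which w.h.p.\ have the empirical properties used below. All $o(\cdot)$ and $O(\cdot)$ bounds are uniform over outcomes. Put $\bar k=\max\{k,k'\}$.

\paragraph{Cutoffs.} The \emph{cutoff} $t_a$ of agent $a$ is the utility of $a$'s worst interview, or $-\infty$ if $a$ has an empty slot. A stable schedule satisfies
\[
G=\{(d,h):u_d(h)\ge t_d,\ u_h(d)\ge t_h\}.
\]
In particular, every doctor with an empty slot interviews with every hospital that has one. So on one side of the market at most $\bar k$ agents have empty slots, and $|G|=skn-O(1)$.

\paragraph{States.} Fix an outcome. The \emph{state} of an agent at utility level $u$ records the number $\ell$ of the agent's interviews with utility strictly above $u$, and whether the agent's match is among them. If it is not, the state is \emph{free}. The state is \emph{active} if $\ell$ is less than the agent's capacity. The letters $i$ and $j$ range over active states of doctors and hospitals.

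A pair $(d,h)$ is in $G$ exactly when $d$ is active at $u_d(h)$ and $h$ is active at $u_h(d)$. We say the interview is \emph{held in} the corresponding states $(i,j)$. It belongs to $\mu$ exactly when both are free. Hence $(i,j)$ determines the states of both agents just below the interview.

\paragraph{Cells.} Partition each side of the market into \emph{classes}, and the utility line into bounded intervals called \emph{bins}. A \emph{cell} $\omega=(X,Y,I,J)$ consists of a doctor class, a hospital class, and two bins. It contains the pair $(d,h)$ if $d\in X$, $h\in Y$, $u_d(h)\in I$ and $u_h(d)\in J$. Fix a family $\Omega$ of cells, determined by the common values. Sums over cells run over $\Omega$, and an interview is \emph{stray} if no cell of $\Omega$ contains it.

Let $N^{ij}_\omega$ count the interviews in $\omega$ held in states $(i,j)$. If states were independent of the draws, its expectation would be
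\[
E^{ij}_\omega=\sum_{d\in X,\,h\in Y}\int_I\!\int_J f(u-c_h)f(v-c_d)\,\one\{d\text{ is in state }i\text{ at }u,\ h\text{ is in state }j\text{ at }v\}\,dv\,du .
\]
We show that $N$ is close to $E$ when cells are small enough. The following quantities measure this.
\begin{itemize}
\item $\rho^+_\omega$ and $\rho^-_\omega$ are $|I||J|$ times the supremum and infimum of $f(u-c_h)f(v-c_d)$ over the cell.
\item $D^i_{XI}$ counts the doctors of $X$ who are in state $i$ somewhere in $I$, and $D_{XI}=\sum_iD^i_{XI}$. Also, $D^-_{XI}$ counts those active throughout $I$. Define $H^j_{YJ}$, $H_{YJ}$, $H^-_{YJ}$ likewise.
\item $\bar E^{ij}_\omega=\rho^+_\omega D^i_{XI}H^j_{YJ}$, \ $\bar E=\sum_{\omega,i,j}\bar E^{ij}_\omega$, \ and $\underline E=\sum_\omega\rho^-_\omega D^-_{XI}H^-_{YJ}$.
\item $\nu_{XI}=\sum_{Y,J}\rho^+_\omega H_{YJ}$ and $\nu_{YJ}=\sum_{X,I}\rho^+_\omega D_{XI}$.
\end{itemize}

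\begin{lemma}\label{l:count}
Let $|\Omega|\le\sqrt n$. Suppose that w.h.p.\ every outcome has at most $n^{3/4}$ stray interviews and satisfies
\begin{equation}\label{e:reg}
\sum_\omega(\rho^+_\omega-\rho^-_\omega)D_{XI}H_{YJ}+\sum_{\text{\rm interviews}}(\nu_{XI}+\nu_{YJ})=o(n+\bar E),
\end{equation}
where in the second sum $X,Y,I,J$ are the classes and bins of the interview. Then w.h.p.\ every outcome satisfies $\sum_{\omega,i,j}|N^{ij}_\omega-E^{ij}_\omega|=o(n)$. In particular $\sum E^{ij}_\omega=O(n)$.
\end{lemma}

\begin{proof}
Fix the values of all the integers $N^{ij}_\omega,D^i_{XI},D^-_{XI},H^j_{YJ},H^-_{YJ}$. Fix also the set $Z$ of stray interviews, with $|Z|\le n^{3/4}$, and the set $Z\cap\mu$. There are $\exp(O(n^{3/4}\log n))$ choices. We bound the probability that some outcome has these data, conditional on the utilities of the pairs in $Z$.

Create $N^{ij}_\omega$ labels of each kind $(\omega,i,j)$. An outcome with the given data yields $\prod N^{ij}_\omega!$ assignments of distinct pairs $(d_e,h_e)\notin Z$ to the labels $e$. We bound the expected number of such assignments by integrating over the utilities $(u_e,v_e)\in I\times J$ of the labelled pairs.

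Fix these utilities, and choose the doctors $d_e$ in decreasing order of $u_e$. The earlier choices, the kinds of the labels, and the data on $Z$ determine the state of every doctor at level $u_e$. The identities of the hospitals $h_e$ are not needed for this. If the earlier choices can be completed consistently with the data, then at most $D^i_{XI}$ doctors are eligible for a label of kind $(\omega,i,j)$. So there are at most $\prod(D^i_{XI})^{N^{ij}_\omega}$ consistent choices of doctors. Likewise, going in decreasing order of $v_e$, there are at most $\prod(H^j_{YJ})^{N^{ij}_\omega}$ consistent choices of hospitals. Bounding the densities and integrating gives a factor $\prod(\rho^+_\omega)^{N^{ij}_\omega}$.

The pairs outside $G$ have independent utilities. Each must avoid every cell throughout whose bins both of its members are active. For a given cell, at least $D^-H^--\bar k\min\{D^-,H^-\}$ pairs are subject to this restriction. Now $\bar k\min\{D^-,H^-\}\le n^{-1/4}D^-H^-+\bar k^2n^{1/4}$ and $\rho^-_\omega\le1$. The probability we seek is therefore at most
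\[
\prod_{\omega,i,j}\frac{(\bar E^{ij}_\omega)^{N^{ij}_\omega}}{N^{ij}_\omega!}\cdot\exp\!\big(-(1-n^{-1/4})\underline E+\bar k^2n^{3/4}\big).
\]
The inequalities $N!\ge(N/e)^N$ and $x\log x-x+1\ge(\sqrt x-1)^2$ give $y^N/N!\le\exp(y-(\sqrt N-\sqrt y)^2)$. By a union bound over the data, w.h.p.\ every outcome satisfies
\[
\Sigma:=\sum_{\omega,i,j}\Big(\sqrt{N^{ij}_\omega}-\sqrt{\bar E^{ij}_\omega}\Big)^2\le\bar E-(1-n^{-1/4})\underline E+n^{4/5}.
\]

A doctor with no interview in $I$ has a constant state there. So $D_{XI}-D^-_{XI}$ is at most $\bar k$ times the number of interviews with class $X$ and bin $I$, and similarly for hospitals. Thus $\bar E-\underline E$ is at most $\bar k$ times the left side of \eqref{e:reg}, and $\Sigma=o(n+\bar E)$. Since $\bar E\le2kn+2\Sigma$, we get $\bar E=O(n)$ and $\Sigma=o(n)$. By Cauchy--Schwarz, $\sum|N^{ij}_\omega-\bar E^{ij}_\omega|=o(n)$. Finally, $E^{ij}_\omega\le\bar E^{ij}_\omega$ and $\sum E^{ij}_\omega\ge\underline E=\bar E-o(n)$.
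\end{proof}

\section{Proof of Proposition \ref{p:gauss}}

The statements below hold w.h.p.\ for all outcomes, and also with the two sides exchanged.

\paragraph{Step 1: Lemma \ref{l:count} applies.} Cover $[-\log n,\log n]$ by a grid of mesh $(\log n)^{-2}$. Use it both to define bins and to sort agents into classes by common value, and let $\Omega$ consist of all resulting cells. All common values and utilities are $O(\sqrt{\log n})$, so no interview is stray.

On the relevant range $\log f$ has slope $O(\log n)$. Moving the argument of $f$ by $O((\log n)^{-3/2})$ thus changes it by a factor $1+o(1)$. So the first sum in \eqref{e:reg} is $o(\bar E)$. A doctor with an interview in bin $I$ is active throughout each of the $m=\lfloor\sqrt{\log n}\rfloor$ bins $I'$ just above $I$, and $\nu_{XI}\le2\nu_{XI'}$ for each of them. Hence
\[
\sum_{\text{interviews}}\nu_{XI}\le\frac{2k}m\sum_{X,I'}D^-_{XI'}\nu_{XI'}\le\frac{2k}m\bar E,
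\]
and \eqref{e:reg} follows.

\paragraph{Step 2: Cutoffs are high.} Fix $\ep\in(0,1)$, and let $t_X$ be the $\lceil\ep|X|\rceil$th lowest cutoff in class $X$. We claim that, for each fixed $T$, the classes with $t_X<T$ hold $o(n)$ interviews.

Fix $\theta>0$. Choose $B$ and $\gamma>0$ so that at most $\theta n$ hospitals have $c_h<-B$, and no interval of length $2\gamma$ contains the common values of more than $\theta n$ doctors. Define $b_n$ by $P(\eta>b_n)=1/n$. For a set $A$ of $\lceil\theta n\rceil$ doctors, say that $A$ \emph{covers} $h$ if more than $k'$ of its members have $u_d(h)>T$ and $\eta_{h,d}>b_n-\gamma$. Since $nP(\eta>b_n-\gamma)\to\infty$, a fixed $A$ covers each hospital with $c_h\ge-B$ independently with probability $1-o(1)$. A union bound over the at most $4^n$ pairs of a doctor set and a hospital set shows that every such $A$ covers all but $2\theta n$ hospitals. Also, since $nP(\eta>b_n+\gamma)\to0$, only $o(n)$ pairs have $\eta_{h,d}>b_n+\gamma$.

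Among doctors with cutoff below $T$, let $A$ be the $\lceil\theta n\rceil$ with the highest common values, and let $c^*$ be the lowest common value in $A$. If there are too few such doctors, put $c^*=-\infty$. A hospital covered by $A$ fails to interview one of the doctors who cover it, so by stability $t_h>c^*+b_n-\gamma$. It can interview a doctor with $c_d\le c^*-2\gamma$ only if $\eta_{h,d}>b_n+\gamma$. Therefore doctors with $c_d\le c^*$ hold $O(\theta n)$ interviews. The class containing $c^*$ has $o(n)$ members. The classes above it with $t_X<T$ have at most $\lceil\theta n\rceil/\ep$ members. Since $\theta$ is arbitrary, the claim follows.

Since $\ep$ is also arbitrary, only $o(n)$ agents have both an interview and an empty slot.

\paragraph{Step 3: The two sides of an interview are nearly independent.} Let $N^{ij}_{XY}=\sum_{I,J}N^{ij}_\omega$. We claim that there are weights $w_{XY}\ge0$ and probability vectors $\alpha_X,\alpha_Y$ with
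\begin{equation}\label{e:prod}
\sum_{X,Y,i,j}\big|N^{ij}_{XY}-w_{XY}\,\alpha_X(i)\,\alpha_Y(j)\big|=o(n).
\end{equation}
It suffices to obtain an error $O(\ep n)$ for each fixed $\ep$.

Let $x,y$ be the midpoints of the grid intervals defining $X,Y$. Let $D^i_X(u)$ count the doctors of $X$ in state $i$ at level $u$, and define $H^j_Y(v)$ likewise. Up to a factor $1+o(1)$,
\begin{equation}\label{e:fact}
E^{ij}_\omega=\int_If(u-y)D^i_X(u)\,du\int_Jf(v-x)H^j_Y(v)\,dv .
\end{equation}
Choose $B\geq 1$ so that at most $\ep n$ agents have $|c|>B-1$. Put $\gamma=\ep/B$, and choose $T$ with $e^{-\gamma(T-B)}\le\ep^2$. Call a cell \emph{typical} if $|x|,|y|\le B$, if $t_X,t_Y\ge T$, if $I$ meets $[t_X,t_X+\gamma]$, and if $J$ meets $[t_Y,t_Y+\gamma]$.

Cells that violate one of the first two conditions contain $O(\ep n)$ interviews, by Step 2. So do cells with $I$ below $t_X$, by the definition of $t_X$. Next, suppose the first two conditions hold. At levels $u\ge t_X$ the number of active doctors in $X$ lies between $\ep|X|$ and $|X|$, and $f(u+\gamma-y)\le\ep^2f(u-y)$. So bins above $t_X+\gamma$ carry at most a fraction $\ep$ of the total mass \eqref{e:fact} of $(X,Y)$. By Lemma \ref{l:count}, both $N$ and $E$ put mass $O(\ep n)$ on atypical cells.

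On a typical cell, $f(u-y)=e^{O(\ep)}f(u)\,e^{t_Xy-y^2/2}$, and similarly for $f(v-x)$. Let $\alpha_X(i)$ be proportional to the integral of $f(u)D^i_X(u)$ over the bins meeting $[t_X,t_X+\gamma]$, and define $\alpha_Y$ likewise. Summing \eqref{e:fact} over typical cells gives $e^{O(\ep)}w_{XY}\alpha_X(i)\alpha_Y(j)$ for suitable $w_{XY}$. This proves \eqref{e:prod}.

\paragraph{Step 4: The recursion.} Let $w_X=\sum_Yw_{XY}$, so that $\sum_Xw_X=skn+o(n)$. Draw $(X,Y)$ with probability proportional to $w_{XY}$. Write $\alpha(\free)$ for the total weight of the free states, and set
\[
p_X=\E[\alpha_Y(\free)\mid X],\qquad q_Y=\E[\alpha_X(\free)\mid Y].
\]
Write $\approx$ for equalities whose absolute errors sum over $X$ to $o(n)$. Let $n_X(\ell)$ count the interviews that doctors of $X$ hold in state $(\ell,\free)$. By \eqref{e:prod}, $n_X(\ell)\approx w_X\alpha_X(\ell,\free)$, and the number of doctors of $X$ matched at rank $\ell+1$ is $\approx p_Xn_X(\ell)$. By the last sentence of Step 2, $n_X(0)\approx w_X/k$, and $n_X(\ell+1)\approx(1-p_X)n_X(\ell)$ for $\ell+1<k$. Therefore
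\begin{equation}\label{e:R}
R_r=s\,\E\big[p_X(1-p_X)^{r-1}\big]+o(1).
\end{equation}
Moreover $w_X\alpha_X(\free)\approx w_X\Psi_k(p_X)$, where $\Psi_k(p)=\frac1k\sum_{\ell<k}(1-p)^\ell$. Thus, with errors tending to zero in mean,
\[
q_Y=\E[\Psi_k(p_X)\mid Y]+o(1),\qquad p_X=\E[\Psi_{k'}(q_Y)\mid X]+o(1).
\]

The functions $\Psi$ are continuous, positive and nonincreasing on $[0,1]$. Put $p_0^-=q_0^-=0$ and $p_0^+=q_0^+=1$, and define $p^\pm_{m+1}=\Psi_{k'}(q^\mp_m)$ and $q^\pm_{m+1}=\Psi_k(p^\mp_m)$. By induction on $m$, the distances from $p_X$ to $[p^-_m,p^+_m]$ and from $q_Y$ to $[q^-_m,q^+_m]$ tend to zero in mean. These intervals are nested. The limiting pairs $(p^+,q^-)$ and $(p^-,q^+)$ both solve $q=\Psi_k(p)$, $p=\Psi_{k'}(q)$, which is equivalent to \eqref{e:pq}.

This system has only one solution. Indeed, $q$ is nonincreasing in $p$ by its first equation, and strictly increasing in $p$ by $(1-(1-p)^k)/k=(1-(1-q)^{k'})/k'$. So $p_X\to p$ in mean, and \eqref{e:R} completes the proof. \qed

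\section{Proof of Proposition \ref{p:bdd}}

Put $w=n^{-1/3}$, $K=\log n$ and $\bar z=\min\{k,k'\}=sk$. The doctor with the $m$th highest common value has index $z_d=km/n$, and the $m$th hospital has index $z_h=k'm/n$. Define $Q_D,Q_H$ by $P(c_d>Q_D(z))=z/k$ and $P(c_h>Q_H(z))=z/k'$. These functions are $C^1$, with negative derivatives bounded away from zero. By the Dvoretzky--Kiefer--Wolfowitz inequality, w.h.p.\ all agents satisfy
\[
c_d=Q_D(z_d)+O(n^{-2/5}),\qquad c_h=Q_H(z_h)+O(n^{-2/5}).
\]
An agent is \emph{interior} if its index is at most $\bar z-3Kw$. The \emph{loss} of an interior hospital is $(Q_D(z_h)+1-t_h)/w$, and that of an interior doctor is $(Q_H(z_d)+1-t_d)/w$. The conclusions of Steps 1--3 hold w.h.p.\ for all outcomes, and also with the two sides exchanged.

\paragraph{Step 1: All losses are $O(K)$.} Fix an interior hospital $h$. For $1\le L\le K$, put $\theta_L=Q_H(z_h+Lw)+1$. Hospitals able to give utility above $\theta_L$ have at most $n(z_h+Lw+o(w))$ slots in total. Doctors with $z_d\le z_h+2Lw$ have at least $n(z_h+2Lw)-k$ slots. Hence:
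\begin{quote}
$(*)$ In any schedule, at least $Lnw/(2k)$ doctors with $z_d\le z_h+2Lw$ have fewer than $k$ interviews above $\theta_L$.
\end{quote}
For a constant $C_0$, all doctors with $z_d\le z_h+2Lw$ satisfy
\begin{equation}\label{e:C0}
c_d+1-Lw\ge Q_D(z_h)+1-C_0Lw,\qquad\text{and also}\qquad c_h+1-\theta_L\ge Lw/C_0 .
\end{equation}

Let $G'$ be the doctor-optimal stable schedule of the market without $h$ in which doctors accept only utilities above $\theta_K$. Denote its cutoffs by $t'$, with $t'_d=\theta_K$ for doctors with empty slots. Note that $G'$ is independent of the idiosyncratic values involving $h$.

We claim that, for any stable schedule $G$ of the full market, at most $k'$ doctors with empty slots in $G'$ have $t_d>\theta_K$. Let $A=\{d:t_d>t'_d\}$ and $B=\{h'\ne h:t_{h'}<t'_{h'}\}$. Members of $A$ are full in $G$, and members of $B$ are full in $G'$. Every interview of $G'$ between $A^c$ and $B$ is in $G$. So $G$ has no more interviews between $A$ and $B$ than $G'$ has. Every interview of $G$ between $A$ and a hospital outside $B\cup\{h\}$ is in $G'$. Thus $A$ has at least $k|A|-k'$ interviews in $G'$, which proves the claim.

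Apply $(*)$ to $G'$ with $L=K$. By \eqref{e:C0}, each of the resulting doctors independently has $u_d(h)>\theta_K$ and $\eta_{h,d}>1-Kw$ with probability at least of order $K^2w^2$. The expected number who do is at least of order $K^3$. By a Chernoff bound, there are more than $2k'$ of them with probability $1-o(1/n)$. In that event, for every stable $G$, one of them has $t_d\le\theta_K$ and is not interviewed by $h$. Stability gives $t_h>u_h(d)$, so the loss of $h$ is at most $C_0K$. A union bound extends this to all interior agents.

\paragraph{Step 2: Lemma \ref{l:count} applies.} Every interview has $c_h+1\ge t_d$ and $c_d+1\ge t_h$. By Step 1, the partners of an interior agent with index $z$ have index at most $z+O(Kw)$. If an interview involves a non-interior agent, then both indices are at least $\bar z-O(Kw)$. Counting on the side with the smaller capacity, there are $O(Knw)$ such interviews. All other interviews, with utilities $(u,v)$, lie in the region
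\[
|z_d-z_h|\le C_1Kw,\qquad|u-c_h-1|\le C_1Kw,\qquad|v-c_d-1|\le C_1Kw,
\]
where $C_1$ is a large constant.

Put $\delta=K^{-3}$. Form classes of $\lceil\delta nw\rceil$ consecutive agents and bins of length $\delta w$, and let $\Omega$ consist of the cells that meet this region. Then $|\Omega|=O(n^{1/3}K^{15})$, and there are $O(Kn^{2/3})$ stray interviews. Each $\nu_{XI}$ or $\nu_{YJ}$ is a sum of $O(K^2/\delta^2)$ terms of size $O(\delta^3)$, so it is $O(1/K)$. Common values vary by $O(\delta w)$ within a class. Hence the cells that meet $\{u=c_h+1\}$ or $\{v=c_d+1\}$ contribute $O(nK^2\delta)=o(n)$ to the first sum in \eqref{e:reg}. On the other cells $\rho^-_\omega\ge(1-o(1))\rho^+_\omega$, since $f$ is continuous and positive at $1$. So \eqref{e:reg} holds.

\paragraph{Step 3: Most losses are $O(1)$.} Let $1\le L\le K$, and suppose an interior hospital $h$ has loss above $C_0L$. Apply $(*)$ to $G$. The resulting doctors have $t_d\le\theta_L$, so by Step 1 their indices are within $O(Kw)$ of $z_h$. Each such $d$ is active on $[\theta_L,c_h+1]$, and $h$ is active on $[c_d+1-Lw,c_d+1]$ by \eqref{e:C0}. For $C_1$ large these ranges are covered by $\Omega$. So $h$ contributes at least a constant times $Lnw(Lw)^2=L^3$ to $\sum E^{ij}_\omega=O(n)$. Therefore
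\begin{equation}\label{e:tight}
\#\{\text{interior agents with loss above }C_0L\}=O(n/L^3).
\end{equation}

\paragraph{Step 4: The local limit.} Fix any sequence of realized markets and outcomes that satisfy Steps 1--3 and the conclusion of Lemma \ref{l:count}. It suffices to show that $R_r\to\pi_r$ along a subsequence. On $[0,\bar z]$ define
\[
\Delta(z)=\left(\frac{kk'}{nf(1)^2\,Q_D'(z)Q_H'(z)}\right)^{1/3},\qquad F(z)=\int_0^z\frac{dz'}{\Delta(z')}.
\]
Give agents \emph{positions} $x=F(z_d)$ and $y=F(z_h)$. Give doctors' and hospitals' utility levels the \emph{costs} $\sigma=F(Q_H^{-1}(u-1))$ and $\tau=F(Q_D^{-1}(v-1))$, where these are defined. Draw $x_0$ uniformly from $[0,F(\bar z)]$, an interval of length of order $1/w$, and subtract it from all four coordinates. From now on $x_0$ is the only source of randomness.

On bounded windows $\Delta$ is constant up to a factor $1+o(1)$. Give each agent and each interview mass $1/(n\Delta)$, with $\Delta$ evaluated at $F^{-1}(x_0)$. Doctors and hospitals then have asymptotic densities $1/k$ and $1/k'$ on the line. Let $\mathsf N^{ij}_n$ be the resulting measure of the points $(x,y,\sigma,\tau)$ of interviews held in states $(i,j)$. Let $\mathsf D^i_n(x,\sigma)$ indicate that the doctor nearest to $x$ is in state $i$ at cost $\sigma$, with value zero where undefined. Define $\mathsf H^j_n(y,\tau)$ likewise.

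Pass to a subsequence along which these objects converge jointly in law, in the vague topology for measures and the weak$^*$ topology for bounded functions. The limit $(\mathsf N,\mathsf D,\mathsf H)$ is \emph{stationary}: its law is unchanged when the same constant is added to all coordinates.

We have $|du|=|Q_H'|\Delta\,d\sigma$ and $|dv|=|Q_D'|\Delta\,d\tau$. The constraints $\eta<1$ become $\sigma>y+o(1)$ and $\tau>x+o(1)$. By the choice of $\Delta$, the rescaled integrand of $E^{ij}_\omega$ differs from $\one\{\sigma>y,\tau>x\}\mathsf D^i_n\mathsf H^j_n$ by $o(1)$ locally in $L^1$. Each cell has diameter $o(1)$ and meets a given bounded window with probability $O(w)$. So the error in Lemma \ref{l:count} has expected mass $o(1)$ in the window. Products of bounded functions of separate variables are preserved by weak$^*$ limits. Hence
\begin{equation}\label{e:dens}
d\mathsf N^{ij}=\one\{\sigma>y,\ \tau>x\}\,\mathsf D^i(x,\sigma)\,\mathsf H^j(y,\tau)\,dx\,dy\,d\sigma\,d\tau .
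\end{equation}
If both participants in an interview have loss at most $C_0L$, its four coordinates are within $O(L)$ of one another. So by \eqref{e:tight}, no interview mass escapes to infinity while $x$ or $y$ stays bounded.

In the finite market, the indicator that a doctor is in state $i$ at cost $\sigma$ equals $\one\{i=(0,\free)\}$, plus the number of her interviews of lower cost that move her into $i$, minus the number of those held in $i$. Integrate this identity against test functions and pass to the limit using \eqref{e:dens}. For almost every $x$, the functions $\mathsf D^i(x,\cdot)$ then satisfy the forward equations of a chain that starts in $(0,\free)$ at $-\infty$ and receives interviews with cumulative intensity
\[
\tL_D(x,\sigma)=k\iint(\sigma-y)_+\one\{\tau>x\}\sum_j\mathsf H^j(y,\tau)\,dy\,d\tau .
\]
Interviews with free partners have cumulative intensity $\tM_D(x,\sigma)$, given by the same formula with the sum restricted to free $j$.

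These intensities are almost surely finite. A doctor has at most $k$ interviews, so $\int\sum_i\mathsf D^i(x,\sigma)\,\tL_D(x,d\sigma)\le k$ for almost every $x$. The forward equations then give $\sum_i\mathsf D^i(x,\sigma)\to1$ as $\sigma\to-\infty$, so $\tL_D(x,\sigma_0)<\infty$ for some $\sigma_0$. For every $\sigma$, this bounds the part of the integral with $y<\sigma_0-1$. The remaining range of $y$ is bounded, and it contributes a finite amount because $\E\sum_j\mathsf H^j(y,y+L)=O(L^{-3})$ by \eqref{e:tight}. Since $\tL_D$ is nonincreasing in $x$, it is finite everywhere.

The forward equations are thus linear with integrable coefficients. Their unique solution satisfies
\begin{equation}\label{e:states}
\sum_i\mathsf D^i=\psi_k(\tL_D),\qquad \mathsf D^{(\ell,\free)}=e^{-\tL_D}(\tL_D-\tM_D)^\ell/\ell! .
\end{equation}
The same holds for hospitals. Substituting, we obtain
\begin{align}
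\tL_D(x,\sigma)&=k\iint(\sigma-y)_+\one\{\tau>x\}\,\psi_{k'}(\tL_H(y,\tau))\,dy\,d\tau,\label{e:L2}\\
\tM_D(x,\sigma)&=k\iint(\sigma-y)_+\one\{\tau>x\}\,W_{k'}(\tL_H(y,\tau),\tM_H(y,\tau))\,dy\,d\tau.\label{e:M2}
\end{align}
We take \eqref{e:L2} and \eqref{e:M2} to include their counterparts with the sides exchanged. For functions of $\sigma-x$ and $\tau-y$ alone, they reduce to \eqref{e:L} and \eqref{e:M}.

\paragraph{Step 5: The interview stage is unique up to a shift.} The argument combines the decomposition lemma for stable matchings (Roth and Sotomayor, 1990) with the mass-transport principle (see Aldous and Lyons, 2007).

Let $\tL$ be any finite stationary solution of \eqref{e:L2}. Since $\psi>0$, each $\tL_D(x,\cdot)$ and $\tL_H(y,\cdot)$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. Denote the inverses by $\sigma(x,\cdot)$ and $\tau(y,\cdot)$. Let $\Gamma_k$ be the Gamma distribution with shape $k$, so that $\psi_k(\Lambda)=\Gamma_k((\Lambda,\infty))$. Give \emph{doctor types} $(x,\xi)$ the measure $dx\,\Gamma_k(d\xi)$, and \emph{hospital types} $(y,\zeta)$ the measure $dy\,\Gamma_{k'}(d\zeta)$. Consider the kernel
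\[
m=(\sigma(x,\xi)-y)_+\,(\tau(y,\zeta)-x)_+ .
\]
By \eqref{e:L2}, its integral over hospital types is $\xi/k$, and its integral over doctor types is $\zeta/k'$.

Let $\tL'$ be an independent finite stationary solution, with corresponding $\sigma',\tau',m'$. Define the sets of types $A=\{\sigma>\sigma'\}$ and $B=\{\tau<\tau'\}$. Write $m[A,B]$ for the expected integral of $m$ over the part of $A\times B$ with $0\le x\le1$. By joint stationarity, we may replace this restriction by $0\le y\le1$. Hence
\[
m[A,B^c]-m[A^c,B]=m[A,\text{all}]-m[\text{all},B],
\]
and the right side is finite and unchanged if $m$ is replaced by $m'$. But $m\ge m'$ on $A\times B^c$ and $m\le m'$ on $A^c\times B$, and both inequalities are strict wherever $m>0$. So, almost surely, $m$ vanishes almost everywhere on both sets.

For any two doctor types, there is a set of hospital types of positive measure on which $m$ is positive for both: take $y$ small and then $\zeta$ large. If one doctor type is in $A$ and the other in $A^c$, these hospital types can lie in neither $B$ nor $B^c$, up to null sets. Thus $A$ or $A^c$ is null.

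For each rational $g$, the pair $(\tL'_D(x,\sigma-g),\tL'_H(y-g,\tau))$ is also a stationary solution. So each set $\{\sigma>\sigma'+g\}$ is null or conull. It follows that $\sigma-\sigma'$ is almost everywhere equal to a random constant $g$.

By independence we may fix a typical realization of $\sigma'$. Then, for almost every $(x,\xi)$, we have $\sigma(x,\xi)-x=\sigma'(x,\xi)-x+g$ almost surely. The law of the left side does not depend on $x$, and no law on $\mathbb R$ is invariant under a nonzero translation. So $\sigma'(x,\xi)-x$ does not depend on $x$, up to null sets. Hence $\tL_D$ is a function of $\sigma-x$. By \eqref{e:L2}, $\tL_H$ is a function of $\tau-y$, and both statements hold everywhere.

Applied to the limit in Step 4, this shows that \eqref{e:L} has a finite solution. Applied to two deterministic solutions, the comparison shows that they differ by a shift. In particular, the limit in Step 4 is almost surely of the form $(\Lambda_D(\sigma-x),\Lambda_H(\tau-y))$ for a solution of \eqref{e:L}.

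\paragraph{Step 6: The match stage is unique.} Fix a solution of \eqref{e:L}. The right sides of \eqref{e:M} and \eqref{e:M2} are nonincreasing in $M$ and take values between $0$ and $\Lambda$. Start from the bounds $0\le M\le\Lambda$ and iterate, using each side's upper bound to produce the other side's lower bound, and conversely. The bounds converge monotonically to limits $M^-_D\le M^+_D$ and $M^-_H\le M^+_H$. Both $(M_D^+,M_H^-)$ and $(M_D^-,M_H^+)$ solve \eqref{e:M}. Evaluated at $\sigma-x$ and $\tau-y$, these limits enclose every solution of \eqref{e:M2} with $0\le\tM\le\tL$. By \eqref{e:L} and \eqref{e:M}, their derivatives are continuous, and $0\le(M^-)'\le(M^+)'\le\Lambda'$ on each side.

Put $P_D(M)=\frac1k\int W_k(\Lambda_D,M)\,dM$, and define $P_H$ symmetrically. For a solution of \eqref{e:M}, both $P_D(M_D)$ and $P_H(M_H)$ equal
\[
\iint(a+b)_+\,W_k(\Lambda_D,M_D)(a)\,W_{k'}(\Lambda_H,M_H)(b)\,da\,db .
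\]
Take a Poisson process with cumulative intensity $\Lambda_D$, and mark a point at $a$ with probability $M'(a)/\Lambda_D'(a)$. Then $kP_D(M)$ is the probability that one of the first $k$ points is marked. So $P_D$ increases with $M'$, and strictly so if $M'$ is raised on an interval. The same holds for $P_H$. The chain
\[
P_D(M_D^+)=P_H(M_H^-)\le P_H(M_H^+)=P_D(M_D^-)\le P_D(M_D^+)
\]
now forces $M^+=M^-$ on both sides. So \eqref{e:M} has a unique solution, and $\tM_D(x,\sigma)=M_D(\sigma-x)$.

By \eqref{e:dens} and \eqref{e:states}, the mass of doctors with position in $[0,1]$ who are matched at rank $r$ converges in law to $\pi_r/(sk)$, with $\pi_r$ as in \eqref{e:pi}. This number is unaffected by shifts. The mass is bounded, so the convergence also holds in mean. Multiply by $n\Delta$ and integrate over $x_0$, using $\int\Delta\,dx_0=\bar z=sk$. Non-interior agents hold $o(n)$ interviews, so $nR_r=n\pi_r+o(n)$. Finally, $W_{k'}>0$ gives $M_D'>0$, and hence $\pi_1>0$. \qed

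\section{Proof of Proposition \ref{p:large}}

\paragraph{Gaussian markets.} By uniqueness $p=q$, and $p=\Psi_k(p)\ge1/k$. So $kp^2\ge1-e^{-kp}\ge1-e^{-1}$. This gives $kp\to\infty$, and then $kp^2\to1$. The claims follow from $\pi_r=p(1-p)^{r-1}$.

\paragraph{Bounded markets.} By uniqueness we may choose the shift so that $\Lambda_D=\Lambda_H=\Lambda$, and then $M_D=M_H=M$. Let $\xi\sim\Gamma_k$ and $S=\Lambda^{-1}(\xi)$. Equation \eqref{e:L} says that $\Lambda(a)=\frac k6\E(a+S)_+^3$. Hence
\begin{equation}\label{e:cube}
\Lambda(a)\ge\Lambda(0)+\tfrac k6P(S>0)\,a^3\qquad(a\ge0).
\end{equation}
Put $a=S$ and condition on $S>0$. This gives $\E[\xi-\Lambda(0)\mid\xi>\Lambda(0)]\ge\Lambda(0)$. The mean residual life of $\Gamma_k$ is nonincreasing, and at $0.6k$ it equals $(0.4+o(1))k$. So $\Lambda(0)\le0.6k$ for large $k$, and $P(S>0)\to1$.

By \eqref{e:cube}, $S_+^3\le7\xi/k$ for large $k$, so these variables are uniformly integrable. Also, any $a$ with $0.8\le\Lambda(a)/k\le1.2$ lies in $(0,2)$, and by convexity $\Lambda/k$ has slope at least $0.1$ there. Since $\xi/k\to1$, we get $S-\Lambda^{-1}(k)\to0$ in probability. Along any subsequence on which $\Lambda^{-1}(k)\to a^*$, it follows that $\Lambda(a)/k\to(a+a^*)_+^3/6$ locally uniformly. Thus $(2a^*)^3/6=1$, and
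\begin{equation}\label{e:eighth}
\Lambda(a_k)/k\to1/8\quad\text{whenever }a_k\to0 .
\end{equation}

Now write $W=W_k(\Lambda,M)=e^{-M}\psi_k(\Lambda-M)$. This function decreases from $1$ to $0$. As in \eqref{e:cube}, $M(a)\ge M(0)+\frac k6W(0)a^3$ for $a\ge0$. Using $W\le e^{-M}$, we find that for large $k$,
\[
M(0)=\frac k2\int_0^\infty b^2W(b)\,db\le\frac{e^{-M(0)}}{W(0)}\le\frac1{\psi_k(\Lambda(0))}\le2 .
\]
So $W(0)\ge e^{-2}/2$, and $M(a)\ge ka^3/(12e^2)$ for $a\ge0$. For each $\ep>0$ it follows that $M(\ep)\to\infty$ and
\[
M(-\ep)\le\frac k2\int_\ep^\infty b^2e^{-M(b)}\,db\to0 .
\]

Let $U$ be the random variable for which $M(U)$ is standard exponential. We have just shown that $U\to0$ in probability. By \eqref{e:pi}, $\pi_r$ is the probability that a Poisson variable with random mean $\Lambda(U)-M(U)$ equals $r-1$. By \eqref{e:eighth}, this mean divided by $k$ tends to $1/8$ in probability. The same is then true of the Poisson variable, so $\sum_{|r-k/8|\le\ep k}\pi_r\to1$. \qed

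\end{document}
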